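\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathbf{R}}
\def\ep{\epsilon}
\def\one{\mathbf{1}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\begin{center}
{\Large\bf Sharp worst-case rates for approximate equilibria\\[.3em] in mean field inspection games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

We consider the game of Kolokoltsov and Yang between one inspector and $N$ inspectees. We ask how accurate an $\ep$-equilibrium can be if it has to follow a prescribed solution of the mean field game, which may be unstable or degenerate. Let the initial crime distribution be matched up to $O(1/N)$. For smooth data, we correct the mean field strategy by an explicit feedback with memory and obtain $\ep=O(N^{-4/3})$ against all history-dependent deviations. Two conditions are needed. First, the solution crosses the kinks of the best responses transversally. Second, either the terminal payoff is a gradient and the cap on the switching rates is inactive, or a determinant attached to the linearised game has only simple zeros. Under a H\"older version of the regularity conditions, with exponent $\theta\in[0,1]$, the rate is $N^{-(2+2\theta)/(2+\theta)}$. For each $\theta$ we give a game with two crime levels in which no strategy profile converging to the prescribed solution does better.

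\section{Introduction}

In an inspection game, agents who profit from breaking a rule face an authority that can detect violations only at a cost. The subject goes back to the work of Dresher (1962) on arms control and is surveyed by Avenhaus, von Stengel and Zamir (2002). Most models have a single inspectee, or several who do not interact directly, as in Avenhaus and Kilgour (2004).

Kolokoltsov and Yang (2015) introduced a dynamic model with $N$ interacting inspectees. They treated it by the mean field game method of Lasry and Lions (2007) and Huang, Malham\'e and Caines (2006). Their main result, Theorem 4.3, says that every solution of the limiting game gives an $\ep$-equilibrium of the finite game, with $\ep\to0$ as $N\to\infty$. Their Theorem 5.1 states the order $1/N$ for mollified strategies.

For general finite state games, Cecchin and Fischer (2020) proved the order $N^{-1/2}$. Basna, Hilbert and Kolokoltsov (2014) obtained the order $1/N$ for smooth coefficients. As far as we know, $1/N$ is the best order in the literature that applies to an arbitrary solution of the limiting game.

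More is known when the master equation has a smooth solution. The mean field solution is then unique, and exact Nash equilibria converge to it; see Cardaliaguet, Delarue, Lasry and Lions (2019), Bayraktar and Cohen (2018) and Cecchin and Pelino (2019). This does not extend to arbitrary solutions. In the examples of Cecchin, Dai Pra, Fischer and Pelino (2019) and Nutz, San Martin and Tan (2020), some mean field solutions are not limits of exact equilibria. It is therefore natural to ask how small an error can be guaranteed for a prescribed solution.

In this paper we answer this question for the inspection game, under a regularity condition (A$_\theta$) and a condition (B) on the linearised game, both stated in Section 3. The optimal worst-case error is of order
\[
N^{-(2+2\theta)/(2+\theta)}+|x_0^N-x_0|^2,
\]
where $x_0^N$ and $x_0$ are the initial crime distributions in the finite and the limiting game. For $\theta=0$ the two conditions are not needed, and the first term is $1/N$. For $\theta>0$ it is smaller, and for $\theta=1$ it is $N^{-4/3}$. We do not assume uniqueness, stability, a monotone terminal payoff or a short horizon. For $\theta>0$ our strategies differ from those of Kolokoltsov and Yang. They use the observed crime distribution and one $d$-dimensional statistic of its past, and they converge uniformly to the mean field strategy. The lower bound is proved in examples, where it holds for all profiles that approach the solution. Individual solutions may admit smaller errors.

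Several ideas come from earlier work. Ahuja, Ren and Yang (2017) corrected a mean field strategy by means of a linearised forward-backward system, for monotone games with small common noise. Briani and Cardaliaguet (2018) defined stability of a solution through such a system. In our setting the linearised system with noise need not be solvable, and we solve it approximately, in the spirit of Ma and Yong (2002), by Tikhonov regularisation. The error is controlled by a trace identity familiar from spectral averaging; see Simon (1998). The lower bound uses the principle that players have little influence on average, which is central in Lacker (2020).

Section 2 describes the finite game, and Section 3 the limiting game and its linearisation. Section 4 defines the strategies and states the results: the upper bound (Theorem \ref{upper}), conditions on the data under which it covers every solution (Theorem \ref{scope}), and the lower bound (Theorem \ref{lower}). Section 5 proves the upper bound. The other two proofs are in the appendices.

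\section{The inspection game with $N$ inspectees}

Fix a horizon $T>0$ and crime levels $0\le l_1<\dots<l_d$, with $d\ge2$. Let $l=(l_1,\dots,l_d)$, let $\Sigma_d$ be the probability simplex, and put $e_{ij}=e_j-e_i$, where $(e_i)$ is the standard basis of $\R^d$. Vectors and matrices carry the Euclidean norm.

Inspectee $n$ has level $M^n(t)\in\{1,\dots,d\}$, and the crime distribution is $X^N(t)=N^{-1}\sum_ne_{M^n(t)}$. The initial levels are deterministic, and $x_0^N=X^N(0)$. Inspectee $n$ switches to level $j\neq M^n$ at a rate $q^n_j\in[0,Q]$ of her choice. The inspector chooses an investment $\alpha\in[0,F]$. A \emph{history} lists the times, authors and destinations of the switches made so far. A \emph{strategy} is any Borel function of time and the preceding history, and a \emph{profile} gives a strategy to each player.

The detection probability $P:[0,F]\to[0,1]$ is of class $C^2$, with $P'>0$ and $P''<0$. The terminal payoff $J:\Sigma_d\to\R^d$ is Lipschitz. With a fine factor $\sigma>0$, inspectee $n$ maximises
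\begin{equation}\label{payoff}
\E\Big[\int_0^T\Big(\kappa^n_t-\sum_{j\ne M^n}(q^n_j)^2\Big)dt+J_{M^n(T)}(X^N(T))\Big],
\qquad \kappa^n_t=l_{M^n(t)}\big(1-(1+\sigma)P(\alpha_t)\big).
\end{equation}
With a weight $L>0$, the inspector earns
\[
U(\alpha,x)=-\alpha+L\big((1+\sigma)P(\alpha)-1\big)\,l\cdot x
\]
per unit of time. A profile is an \emph{$\ep$-equilibrium} if a unilateral change of strategy raises neither \eqref{payoff} for an inspectee, nor $\E\int_0^TU(\alpha_t,X^N(t))dt$ for the inspector, by more than $\ep$.

The maximiser of $U(\cdot,x)$ depends only on $m=l\cdot x$, and we denote it by $\alpha^*(m)$. Put
\[
m_-=\frac1{L(1+\sigma)P'(0)},\qquad m_+=\frac1{L(1+\sigma)P'(F)}.
\]
Then $\alpha^*=0$ for $m\le m_-$, $\alpha^*=F$ for $m\ge m_+$, and $P'(\alpha^*)=1/(L(1+\sigma)m)$ in between. The function
\[
r(m)=1-(1+\sigma)P(\alpha^*(m))
\]
is Lipschitz. It is $C^1$ and strictly decreasing on $[m_-,m_+]$, and constant on either side. The inspector does not affect the law of $X^N$, so $\alpha^*(l\cdot X^N(t-))$ is her exact best reply at every instant. Here she may react to the observed distribution, whereas the best reply computed by Kolokoltsov and Yang uses its expectation.

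For the inspectees, put
\[
h(z)=\max_{0\le q\le Q}(qz-q^2),\qquad \gamma(z)=h'(z)=\min\{Q,z_+/2\}.
\]
The maximum is attained at $q=\gamma(z)$. We shall use the following standard form of dynamic programming. Fix a profile and an inspectee $n$. For a function $u$ of time and history, let $\Delta_ju$ be the change in $u$ when a switch of $n$ to level $j$ is appended at the present time. Sums over $j$ exclude her present level.

\begin{lemma}\label{dp}
(i) Let $u$ be her expected remaining payoff under the profile. Suppose that $q^n_j=\gamma(z_j)$ for some functions $z_j$ of time and history. Then a deviation to a strategy $\beta$ gains at most
\[
\frac14\,\E^\beta\int_0^T\sum_j(\Delta_ju-z_j)^2dt .
\]

(ii) Let $u$ be the supremum of her expected remaining payoff over her own strategies, and put
\[
\cR^n=\sum_j\big[h(\Delta_ju)-q_j^n\Delta_ju+(q_j^n)^2\big]\ge0 .
\]
Under the profile, $u_t+\int_0^t\big(\kappa^n-\sum_j(q_j^n)^2+\cR^n\big)ds$ is a martingale. Her largest possible gain is $\E\int_0^T\cR^ndt$.
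\end{lemma}

\begin{proof}
Let $\mathcal L$ be the generator of the switches of the other inspectees, acting on histories. Consider
\[
\partial_tu+\mathcal Lu+\kappa^n+\sum_j\big[q^n_j\Delta_ju-(q^n_j)^2\big]=0
\]
with the terminal payoff as final value. Consider also the same equation with $h(\Delta_ju)$ in place of the bracket. Both are Lipschitz in the supremum norm, so Picard iteration gives unique bounded Borel solutions of their integral forms. Dynkin's formula identifies these with the functions in (i) and (ii), and proves (ii). It also shows that the gain in (i) equals
\[
\E^\beta\int_0^T\sum_j\big[(\beta_j-q^n_j)\Delta_ju-\beta_j^2+(q^n_j)^2\big]dt .
\]
Since $q^n_j$ maximises $qz_j-q^2$ over $[0,Q]$, each bracket is at most
\[
(\beta_j-q^n_j)(\Delta_ju-z_j)-(\beta_j-q^n_j)^2\le\tfrac14(\Delta_ju-z_j)^2. \qedhere
\]
\end{proof}

\section{The mean field inspection game and its linearisation}

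Define
\[
f_i(x)=l_i\,r(l\cdot x),\qquad H_i(v)=\sum_jh(v_j-v_i),\qquad b(x,v)=\sum_{i\ne j}x_i\gamma(v_j-v_i)e_{ij}.
\]
The mean field inspection game is the system
\begin{equation}\label{mfg}
\dot X=b(X,V),\qquad -\dot V=f(X)+H(V),\qquad X(0)=x_0,\quad V(T)=J(X(T)).
\end{equation}
It has a solution for every $T$ and $x_0\in\Sigma_d$ (Kolokoltsov and Yang 2015, Theorem 4.1). Fix any solution $(X,V)$. Its switching strategy is $q^*_{ij}=\gamma(V_j-V_i)$. Constants $C$ and $c$ may depend on the data and on $(X,V)$, but not on $N$, $x_0^N$ or the strategies.

The best responses $\gamma$ and $\alpha^*$ have kinks. The distance of the solution from them is
\[
\mathfrak m(t)=\min_{i\ne j}\min\big\{|V_j-V_i|,\ |V_j-V_i-2Q|,\ |l\cdot X-m_-|,\ |l\cdot X-m_+|\big\}.
\]
For $0<\theta\le1$ our regularity condition is the following.

\begin{itemize}
\item[(A$_\theta$)] The function $P''$ is $\theta$-H\"older. There is a matrix $G$ such that
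\[
|J(x)-J(X(T))-G(x-X(T))|\le C|x-X(T)|^{1+\theta},\qquad x\in\Sigma_d .
\]
Moreover, $\Leb\{t:\mathfrak m(t)\le s\}\le Cs^\theta$ for all $s>0$.
\end{itemize}

Let $\Lambda(t)$ be the generator matrix with off-diagonal entries $q^*_{ij}(t)$. Define the positive semidefinite matrices
\[
B=\frac12\sum_{i\ne j}X_i\one_{\{0<V_j-V_i<2Q\}}e_{ij}e_{ij}^\top,\qquad
\Xi=\sum_{i\ne j}X_iq^*_{ij}e_{ij}e_{ij}^\top,\qquad
R=-r'(l\cdot X)\,ll^\top,
\]
with $r'(m_\pm)=0$. The matrix $B$ describes how the population responds to incentives, and $\Xi/N$ is the covariance rate of its noise. \emph{For $\theta=0$ we make no assumption and set $G=R=0$.}

For $x\in\Sigma_d$, $\xi=x-X(t)$ and $y\in\R^d$, consider the remainders
\begin{align*}
\varrho^b&=b(x,V+y)-b(X,V)-\Lambda^\top\xi-By,\\
\varrho^H&=f(x)+H(V+y)-f(X)-H(V)+R\xi-\Lambda y .
\end{align*}

\begin{lemma}\label{rem}
If $\theta=0$ or {\rm(A$_\theta$)} holds, then for all $s>0$
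\[
\int_0^T\sup_{|\xi|+|y|\le s}\big(|\varrho^b|+|\varrho^H|\big)dt\le Cs^{1+\theta}.
\]
\end{lemma}

\begin{proof}
Lipschitz continuity bounds the supremum by $Cs$. This settles the cases $\theta=0$ and $s\ge1$. Otherwise, choose $C_0$ so that no argument of $\gamma$, $h$ or $r$ can cross a kink when $\mathfrak m(t)>C_0s$. Between kinks these functions are $C^{1,\theta}$, so Taylor's formula gives the bound $Cs^{1+\theta}$ at such times. The remaining times have measure at most $Cs^\theta$.
\end{proof}

The linearised system is $\dot\xi=\Lambda^\top\xi+By$, $\dot y=R\xi-\Lambda y$. Since $B,R\ge0$, the equation
\begin{equation}\label{ric}
\dot\Pi+\Pi\Lambda^\top+\Lambda\Pi-\Pi B\Pi+R=0,\qquad \Pi(T)=0,
\end{equation}
is the Riccati equation of a linear regulator with bounded coefficients and nonnegative cost. It therefore has a symmetric Lipschitz solution on all of $[0,T]$ (Kalman 1960). Here we use that the inspector invests more when crime rises. Put $A=\Lambda^\top-B\Pi$, and define $\Psi$ and $\Gamma$ by
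\begin{equation}\label{psi}
\dot\Psi=-\Psi A,\quad \Psi(T)=I,\qquad \Gamma(t)=\int_t^T\Psi B\Psi^\top ds .
\end{equation}
Every solution of the linearised system satisfies $y=-\Pi\xi+\Psi^\top p$ with $p$ constant, and then $\xi(T)=\Psi(t)\xi(t)+\Gamma(t)p$. So the zeros of
\[
\mathfrak d(t)=\det(I-G\Gamma(t))
\]
are the \emph{conjugate times}: the times $t$ for which there is a nonzero solution with $\xi(t)=0$ and $y(T)=G\xi(T)$. We allow conjugate times, including $t=0$. We say that \emph{condition} (B) holds if at least one of the following does.

\begin{itemize}
\item[(B1)] $G$ is symmetric, and $V_j(t)-V_i(t)<2Q$ for all $i,j,t$.
\item[(B2)] $\Leb\{t:|\mathfrak d(t)|\le s\}\le Cs$ for all $s>0$.
\end{itemize}

\section{Main results}

We first define the strategies. Put
\[
a=N^{-1/(2+\theta)},\qquad \lambda=a^\theta .
\]
An exact response to the noise would require the gain $(I-G\Gamma)^{-1}G$, which is singular at conjugate times. We regularise it at the scale $\lambda$. Under (B1), let $O$ be the orthogonal projection onto the range of $G$, let $G^+$ be the Moore--Penrose inverse, and set
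\begin{equation}\label{gain1}
D(t)=G^+-O\Gamma(t)O,\qquad K=D(D^2+\lambda^2)^{-1}.
\end{equation}
If only (B2) holds, set
\begin{equation}\label{gain2}
K=(I-G\Gamma)^{-1}G\ \text{ where }|\mathfrak d|>\lambda,\qquad K=0\ \text{ elsewhere}.
\end{equation}
For $\theta=0$, set $K=0$.

From the observed crime distribution, each inspectee computes
\begin{equation}\label{stat}
\begin{gathered}
\xi_t=X^N(t)-X(t),\qquad y_t=-\Pi\xi_t+\Psi^\top p_t,\\
dp_t=K\Psi\,dZ_t,\quad p_0=0,\qquad dZ_t=dX^N(t)-b(X^N,V+\hat y)\,dt .
\end{gathered}
\end{equation}
Here $\hat y$ is the projection of $y$ onto the centred ball of radius $\sqrt a$. Between switches \eqref{stat} is a Lipschitz differential equation, so $p$ is a well-defined function of the history. The \emph{corrected profile} is
\begin{equation}\label{profile}
q^N_{ij}(t)=\gamma\big(V_j(t)-V_i(t)+\hat y_j(t-)-\hat y_i(t-)\big),\qquad \alpha_t=\alpha^*(l\cdot X^N(t-)),
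\end{equation}
where $q^N_{ij}$ is used by every inspectee at level $i$. For $\theta=0$ we have $y=0$, and so $q^N=q^*$.

\begin{theorem}\label{upper}
Let $(X,V)$ be any solution of \eqref{mfg}, and let $\theta\in[0,1]$. If $\theta>0$, assume {\rm(A$_\theta$)} and {\rm(B)}. For all $N$ and all initial levels, the corrected profile is an $\ep$-equilibrium with
\begin{equation}\label{rate}
\ep\le C\big(N^{-(2+2\theta)/(2+\theta)}+|x_0^N-x_0|^2\big).
\end{equation}
Moreover, $|q^N_{ij}-q^*_{ij}|\le\sqrt a$ after every history, and $\E\sup_t|X^N(t)-X(t)|\le C(a+|x_0^N-x_0|)$.

In particular, $\ep=O(N^{-4/3})$ if $\theta=1$ and $|x_0^N-x_0|=O(N^{-2/3})$.
\end{theorem}

The proof is in Section 5. The exponent comes from a balance. The regularisation leaves noise of variance $\lambda/N$ uncorrected, and it amplifies the rest to variance $a^2=1/(\lambda N)$. The squared linearisation error is then $a^{2+2\theta}$, and our $\lambda$ makes this equal to $\lambda/N$.

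The next theorem gives conditions on the data under which the case $\theta=1$ applies to every solution. Call a solution \emph{transversal} if $r(l\cdot X(t))\ne0$ whenever two coordinates of $V(t)$ coincide, and $l\cdot\dot X(t)\ne0$ whenever $l\cdot X(t)=m_\pm$.

\begin{theorem}\label{scope}
Let $P\in C^3$, let $J$ be $C^{1,1}$ near $\Sigma_d$, and let $Q$ be so large that
\begin{equation}\label{largeQ}
Q^2>(l_d-l_1)\max\{1,\sigma\},\qquad 2Q>\max_{i,j,\,x\in\Sigma_d}\big(J_j(x)-J_i(x)\big).
\end{equation}

(i) If $J$ is a gradient, or $d=2$, then every transversal solution satisfies {\rm(A$_1$)} and {\rm(B1)}. If $[l_1,l_d]$ contains neither $m_\pm$ nor a zero of $r$, then all solutions are transversal, for all $T$ and $x_0$.

(ii) Suppose that $r(m_-)r(m_+)\ne0$, with no symmetry assumption on $J$, and fix $T$. Consider the terminal payoffs $J(x)+g+Sx$ that satisfy \eqref{largeQ}, where $g\in\R^d$ and $S\in\R^{d\times d}$. For almost every such $(g,S)$ and almost every $x_0$, every solution satisfies {\rm(A$_1$)} and {\rm(B2)}.
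\end{theorem}

The proof is in Appendix A. Finally, neither term of \eqref{rate} can be improved under the hypotheses of Theorem \ref{upper}, whatever strategies are used.

\begin{theorem}\label{lower}
For each $\theta\in[0,1]$ there are an inspection game with $d=2$, a solution $(X,V)$ satisfying the hypotheses of Theorem \ref{upper}, and constants $c,c_0,N_0>0$ with the following property. Let $N\ge N_0$ and $x^N_{0,1}\ge x_{0,1}$. Then every $\ep$-equilibrium with $\E|X^N(T)-X(T)|^2\le c_0$ satisfies
\[
\ep\ge c\big(N^{-(2+2\theta)/(2+\theta)}+|x_0^N-x_0|^2\big).
\]
The equilibrium may be asymmetric and history-dependent. For $\theta=1$, the functions $P$ and $J$ are $C^\infty$.
\end{theorem}

The proof is in Appendix B. In particular, further smoothness does not improve the exponent $4/3$.

\section{Approximation analysis}

We prove Theorem \ref{upper} in three lemmas. The first measures the size of the gain $K$ and of its defect
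\[
\cE=K-G(I+\Gamma K).
\]

\begin{lemma}\label{gain}
We have $\lambda|K|+|\cE|\le C$ and
\begin{equation}\label{gainint}
\int_0^T\big(\lambda^2|K\Psi\Xi^{1/2}|^2+|\cE\Psi\Xi^{1/2}|^2\big)dt\le CNa^{2+2\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $Na^{2+2\theta}=\lambda$. For $\theta=0$ we have $K=\cE=0$.

Under (B1), $OD=DO=D$, and so $K=OK=KO$. Since $GG^+=O$ and $GO=G$, we get $GDK=K-G\Gamma K$. Hence
\[
\cE=G(DK-I)=-\lambda^2G(D^2+\lambda^2)^{-1}O .
\]
The uniform bounds follow because $D$ is symmetric. The cap $Q$ is inactive, so $\Xi\le2QB$, and
\[
O\Psi\Xi\Psi^\top O\le2Q\,O\Psi B\Psi^\top O=2Q\dot D .
\]
The integrand in \eqref{gainint} is therefore at most a constant times
\[
\tr\big[\big(\lambda^2K^2+\lambda^4(D^2+\lambda^2)^{-2}\big)\dot D\big]
=\tr\big[\lambda^2(D^2+\lambda^2)^{-1}\dot D\big]
=\lambda\frac d{dt}\tr\arctan(D/\lambda).
\]
The integral of this expression is at most $\pi d\lambda$, whatever the set of conjugate times is.

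Under (B2), $\cE=-G\one_{\{|\mathfrak d|\le\lambda\}}$, and $|K|\le C/|\mathfrak d|$ where $|\mathfrak d|>\lambda$. Thus $\lambda^2|K|^2+|\cE|^2\le C\min\{1,\lambda^2/\mathfrak d^2\}$, and
\begin{equation}\label{layer}
\int_0^T\min\{1,\lambda^2/\mathfrak d^2\}\,dt\le\int_0^1\Leb\{|\mathfrak d|\le\lambda s^{-1/2}\}\,ds\le C\lambda .
\end{equation}
This proves the lemma.
\end{proof}

From now on we use only Lemma \ref{gain} and the relations
\begin{equation}\label{scales}
a\le1,\qquad \lambda=a^\theta,\qquad 1/N\le a^{2+\theta}.
\end{equation}
They imply $|K|/N\le Ca^2$. So one switch changes $\xi$, $p$ and $y$ by $O(a^2)$.

By symmetry it suffices to study deviations of inspectee $1$. A \emph{state} is a value $(t,i,x,p)$ of $(t,M^1,X^N,p)$. With $\xi=x-X(t)$, attach to it
\[
\rho=a+|\xi|+|p|,\qquad \mu=p-G(\Psi\xi+\Gamma p).
\]
The vector $\mu$ is the predicted error in the linearised terminal condition. Put also
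\[
\Phi(s)=s^{1+\theta}+\min\{s,s^3/a\}.
\]
This function is increasing, $\Phi(ks)\le k^3\Phi(s)$ for $k\ge1$, and $\Phi(\rho)\ge a^2\ge1/N$. Its second term accounts for the projection, since
\begin{equation}\label{clip}
|y-\hat y|\le|y|\one_{\{|y|>\sqrt a\}}\le\min\{|y|,|y|^3/a\}\le C\Phi(\rho).
\end{equation}

\begin{lemma}\label{moments}
Start from any state $(t,i,x,p)$. Let inspectee $1$ use any strategy, while the others follow \eqref{profile}. Then $\rho^*=\sup_{t\le s\le T}\rho_s$ satisfies
\[
\|\rho^*\|_{L^6}\le C\rho,\qquad
\|\Phi(\rho^*)\|_{L^2}+\sup_{t\le s\le T}\|\mu_s-\mu\|_{L^2}\le C\Phi(\rho).
\]
\end{lemma}

\begin{proof}
Only one inspectee deviates, so $dZ=d\cM+O(1/N)\,ds$. Here $\cM$ is a martingale started at $0$, with jumps $O(1/N)$ and
\[
\frac{d\langle\cM\rangle_s}{ds}\le\frac1N\big(\Xi(s)+C\rho_sI\big).
\]
We use the Burkholder--Rosenthal inequality (Burkholder 1973; Lenglart, L\'epingle and Pratelli 1980). For a martingale $Y$ started at $0$, with jumps bounded by $k$, it gives
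\[
\big\|\sup|Y|\big\|_{L^6}\le C\big(\|\tr\langle Y\rangle_T\|_{L^3}^{1/2}+k\big).
\]

The number $\nu=\|\rho^*\|_{L^6}$ is finite, because the number of switches is dominated by a Poisson variable. By Lemma \ref{gain} and \eqref{scales},
\[
\tr\Big\langle\int K\Psi\,d\cM\Big\rangle_T\le Ca^2+\frac{C\rho^*}{N\lambda^2}\le Ca\rho^* .
\]
The jumps and the drift of $p_s$ are $O(a^2)$. Hence $\|\sup|p_s|\|_{L^6}\le|p|+C\sqrt{a\nu}$. Similarly, $\|\sup|\cM|\|_{L^6}\le CN^{-1/2}\le Ca$. Since
\[
d\xi=\big[b(X^N,V+\hat y)-b(X,V)\big]ds+dZ,
\]
Gronwall's lemma gives $\sup|\xi_s|\le C(|\xi|+\sup|p_s|+\sup|\cM|+1/N)$. Altogether $\nu\le C\rho+C\sqrt{a\nu}$, and so $\nu\le C\rho$. The bound on $\Phi(\rho^*)$ follows from $\Phi(\rho^*)\le(\rho^*/\rho)^3\Phi(\rho)$.

Next, Lemma \ref{rem} and \eqref{clip}, applied path by path, give
\begin{equation}\label{xi}
d\xi=(\Lambda^\top\xi+By+\varrho)\,ds+dZ,\qquad \int_t^T|\varrho|\,ds\le C\Phi(\rho^*).
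\end{equation}
Here $\Lambda^\top\xi+By=A\xi+B\Psi^\top p$. By \eqref{psi},
\[
d(\Psi\xi+\Gamma p)=\Psi\varrho\,ds+(I+\Gamma K)\Psi\,dZ,
\qquad\text{so}\qquad
d\mu=\cE\Psi\,dZ-G\Psi\varrho\,ds .
\]
By Lemma \ref{gain}, the martingale part of $\mu_s-\mu$ has second moment at most
\[
C(a^{2+2\theta}+\rho/N)\le C\rho^{2+2\theta},
\]
where we used $1/N\le a^{2+\theta}\le a^{1+2\theta}\le\rho^{1+2\theta}$. The rest of $\mu_s-\mu$ is at most $C/N+C\Phi(\rho^*)$.
\end{proof}

Under the corrected profile the state is a Markov process. Let $u(t,i,x,p)$ be the expected remaining payoff of inspectee $1$, and put $v=V+y$.

\begin{lemma}\label{value}
At every state, $|u(t,i,x,p)-v_i|\le C\big(|\mu|+\Phi(\rho)\big)$.
\end{lemma}

\begin{proof}
Let everyone follow \eqref{profile}, so that $Z$ is a martingale. Differentiating $y=-\Pi\xi+\Psi^\top p$ and using \eqref{ric}, \eqref{psi} and \eqref{xi}, we find
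\[
dy=(R\xi-\Lambda y-\Pi\varrho)\,ds+(\Psi^\top K\Psi-\Pi)\,dZ .
\]
Therefore
\[
dv=\big(-f(X^N)-H(v)+\varrho^H-\Pi\varrho\big)ds+(\Psi^\top K\Psi-\Pi)\,dZ .
\]
The expected integral of $|\varrho^H|+|\varrho|$ is $O(\Phi(\rho))$, by Lemmas \ref{rem} and \ref{moments}.

Apply the product rule to $v_{M^1}=\sum_k\one_{\{M^1=k\}}v_k$. The factors jump together only when inspectee $1$ switches. This happens at a bounded rate, and $v$ then jumps by $O(a^2)$. Writing $k=M^1(s)$ in the integral, we obtain
\begin{align*}
u(t,i,x,p)-v_i={}&\E\big[J(X^N(T))-v(T)\big]_{M^1(T)}\\
&+\E\int_t^T\Big(\sum_{j\ne k}\big[q^N_{kj}(v_j-v_k)-(q^N_{kj})^2\big]-H_k(v)\Big)ds+O(\Phi(\rho)).
\end{align*}
The integrand vanishes if $v$ is replaced by $V+\hat y$. It is therefore $O(|y-\hat y|)$, and \eqref{clip} applies. At the terminal time, $y_T=p_T$ and $\mu_T=p_T-G\xi_T$, so
\[
J(X^N(T))-v(T)=-\mu_T+O(|\xi_T|^{1+\theta}).
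\]
Lemma \ref{moments} bounds both expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The inspector plays an exact best reply. A switch of inspectee $1$ changes $v$, $\mu$ and $\rho$ by $O(a^2)$. Apply Lemma \ref{value} before and after the switch, and use \eqref{clip}. This gives, at every state,
\[
\big|\Delta_ju-(V_j-V_i+\hat y_j-\hat y_i)\big|\le C\big(|\mu|+\Phi(\rho)\big).
\]
By Lemmas \ref{dp}(i) and \ref{moments}, a deviation $\beta$ gains at most
\begin{equation}\label{final}
C\,\E^\beta\int_0^T\big(|\mu_t|^2+\Phi(\rho_t)^2\big)dt\le C\big(|\mu_0|^2+\Phi(\rho_0)^2\big).
\end{equation}
Since $p_0=0$ and $|\xi_0|\le2$, we have $|\mu_0|\le C|\xi_0|$ and
\[
\Phi(\rho_0)\le8\Phi(a)+8\Phi(|\xi_0|)\le C(a^{1+\theta}+|\xi_0|).
\]
This proves \eqref{rate}. The bound on $q^N-q^*$ follows from $|\hat y|\le\sqrt a$, and the bound on $X^N-X$ from Lemma \ref{moments}.
\end{proof}

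\begin{remark}
Suppose in addition that $0$ is not a conjugate time. We may then start from $p_0=(I-G\Gamma(0))^{-1}G\Psi(0)\xi_0$, which makes $\mu_0=0$. If the initial levels are observed, and are independent with law $x_0$, then $\|\xi_0\|_{L^6}\le Ca$. Averaging \eqref{final} gives $\ep\le CN^{-(2+2\theta)/(2+\theta)}$ for these random initial data as well.
\end{remark}

\begin{remark}
Suppose that (A$_\theta$) holds, and replace (B) by $\Leb\{|\mathfrak d|\le s\}\le Cs^k$ for some $k\in(0,1]$. Then \eqref{layer} holds with $C\lambda^k$ on the right. With the gain \eqref{gain2} and $a=N^{-1/(2+(2-k)\theta)}$, both Lemma \ref{gain} and \eqref{scales} remain true. So \eqref{rate} holds with the exponent $(2+2\theta)/(2+(2-k)\theta)$, which still exceeds $1$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{scope}}

\emph{Step 1: the cap is inactive.} By \eqref{largeQ}, $\max_{i,j}(V_j-V_i)<2Q$ at time $T$. Suppose that this maximum equals $2Q$ at some time, and take the last such time, with maximising pair $(i,j)$. There $H_j(V)=0$ and $H_i(V)\ge h(2Q)=Q^2$. Since $|r|\le\max\{1,\sigma\}$,
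\begin{equation}\label{diff}
\dot V_j-\dot V_i=-(l_j-l_i)\,r(l\cdot X)+H_i(V)-H_j(V)
\end{equation}
is positive. The maximum then exceeds $2Q$ and has to return to $2Q$ before $T$, a contradiction.

\medskip
\emph{Step 2: part (i).} If $V_i=V_j$, then $H_i(V)=H_j(V)$. By \eqref{diff}, along a transversal solution the $C^1$ functions $V_j-V_i$ with $i\neq j$, and $l\cdot X-m_\pm$, have only simple zeros. Together with Step 1, this gives (A$_1$) with $G$ the Jacobian matrix $J'(X(T))$.

If $J$ is a gradient, this matrix is symmetric. If $d=2$, we make it symmetric by adding a matrix with equal columns, which does not change its action on $x-X(T)$. Hence (B1) holds. The last claim of (i) follows from $l\cdot X\in[l_1,l_d]$.

\medskip
\emph{Step 3: almost all trajectories are transversal.} The vector field $(b,-f-H)$ is locally Lipschitz, with linear growth, on $\{x:\sum_ix_i=1\}\times\R^d$. So it has a locally Lipschitz global flow, and we label its trajectories by their terminal points $(x_T,v_T)$.

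We may assume that $x_0$ is interior to $\Sigma_d$. The solution then stays interior, because $\dot X_i\ge-dQX_i$. By Step 1, we need only consider trajectories with $x$ interior and $\max(v_j-v_i)<2Q$ throughout. In this region, transversality can fail only on the sets
\[
\{v_i=v_j,\ r(l\cdot x)=0\},\qquad \{l\cdot x=m_\pm,\ l\cdot b(x,v)=0\}.
\]
The first sets are empty or have codimension two, since $r$ has at most one zero. For each ordering $\prec$ of the coordinates of $v$, the function $l\cdot b$ agrees with a polynomial. The derivative of this polynomial with respect to $v$ in the direction $l$ is $\frac12\sum_{i\prec j}x_i(l_j-l_i)^2>0$. So the second sets lie in finitely many submanifolds of codimension two. The trajectories that meet these submanifolds during $[0,T]$ have a null set of terminal points.

\medskip
\emph{Step 4: almost all $G$ satisfy} (B2). Fix a transversal trajectory. Its matrix $\Gamma$ does not depend on $G$, and is $C^1$ outside a finite set of times, in which we include $0$ and $T$. For almost every $G$, the function $\mathfrak d$ has no zero in this set, since $\mathfrak d(t)$ is a nonzero polynomial in $G$. Consider now the other times.

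Consider the triples $(t,W,G)$, where $W\subset\R^d$ is a two-dimensional subspace on which $G\Gamma(t)$ is the identity. They form an affine bundle over the open set of pairs $(t,W)$ for which $\Gamma(t)$ is injective on $W$. This is a $C^1$ manifold of dimension
\[
1+2(d-2)+(d^2-2d)=d^2-3 .
\]
So for almost every $G$, the kernel of $I-G\Gamma(t)$ has dimension at most one for all $t$.

Where the kernel is spanned by a vector $k$, we have $\Gamma k\ne0$. The adjugate of $I-G\Gamma$ is $k\tilde k^\top$ with $\tilde k\ne0$. The derivative of the determinant with respect to $G$ is the nonzero functional $G_1\mapsto-\tilde k^\top G_1\Gamma k$. These zeros $(t,G)$ thus form a $C^1$ manifold of dimension $d^2$. Its projection to $G$ is critical exactly where $\dot{\mathfrak d}(t)=0$. By Sard's theorem, for almost every $G$ all zeros of $\mathfrak d$ are simple. This implies (B2).

\medskip
\emph{Step 5: part (ii).} By Steps 3 and 4 and Fubini's theorem, the relevant triples $(x_T,v_T,G)$ for which transversality or (B2) fails form a null Borel set. The map
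\[
(x_T,g,S)\mapsto\big(x_T,\ J(x_T)+g+Sx_T,\ J'(x_T)+S\big)
\]
preserves Lebesgue measure. Hence the exceptional triples $(x_T,g,S)$ form a null set. So does their image under the locally Lipschitz map $(x_T,g,S)\mapsto(X(0),g,S)$. If $(x_0,g,S)$ lies outside this image, no solution is exceptional. \qed

\section{Proof of Theorem \ref{lower}}

\subsection{The example}

Take
\[
l=(1,2),\quad \sigma=F=1,\quad P(\alpha)=\frac\alpha{1+\alpha},\quad L=4,\quad Q=2,\quad T=\frac1{10},\quad x_0=(0.81,\,0.19).
\]
Then $m_+=1/2$ and $\partial_\alpha U\ge1$. So $\alpha^*=1$ and $f=0$ on $\Sigma_2$.

Let $s_*=0.05$. Take a smooth cutoff $\varphi:\R\to[0,1]$ that is supported in $[0.04,0.06]$ and equals $1$ near $s_*$. Put
\[
\psi(s)=\varphi(s)\big(s-|s-s_*|^{1+\theta}\big)\in[0,0.06].
\]
The graph of $\psi$ touches the diagonal from below at $s_*$. We claim that
\begin{equation}\label{key}
\psi(s)\big(s-\psi(s)\big)\ge c\,\operatorname{dist}\big(\psi(s),\{0,s_*\}\big)^{1+\theta},\qquad s\in\R .
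\end{equation}
Both sides vanish off the support of $\varphi$. On the support, $s-\psi\ge|s-s_*|^{1+\theta}$. Near $s_*$ the claim follows from $\psi\ge0.03$ and $|\psi-s_*|\le2|s-s_*|$. On the rest of the support, the left side is at least $c\psi$.

Let $\chi:[0,1]\to[2/3,1]$ be smooth, with $\chi(x)=\sqrt x$ for $x\ge1/2$. Define
\[
J_2=0,\qquad J_1(x)=-\frac{1+4\psi(s(z))}{z},\qquad\text{where } z=\chi(x_1),\quad s(z)=\frac{0.9-z}T-\frac14 .
\]
Then $-2\le J_1\le-1$. Substitution shows that
\[
X_1(t)=(0.9-0.3t)^2,\qquad V_1(t)=-\frac{1.2}{0.9-0.3t},\qquad V_2=0
\]
solves \eqref{mfg}, with $s(\chi(X_1(T)))=s_*$. Along this solution, $\mathfrak m$ is bounded away from zero and the cap is inactive. For $\theta>0$ we have $J\in C^{1,\theta}$, so (A$_\theta$) and (B1) hold, with $G$ made symmetric as in Appendix A. For $\theta=1$, $J$ is $C^\infty$.

Fix an $\ep$-equilibrium as in the theorem. We may assume $\ep\le1$. Let $(\cF_t)$ be the filtration of the histories. By the representation theorem for point processes (Br\'emaud 1981), its martingales are integrals with respect to the compensated switches. They therefore have finite variation and jump only at switching times. We write $\Delta Y_t=Y_t-Y_{t-}$.

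The number of switches up to time $t$ is dominated by a Poisson variable of mean $2Nt$. Since $x^N_{0,1}\ge0.81$, Chebyshev's inequality gives
\begin{equation}\label{stay}
\mathbb P\big(\min_tX^N_1(t)<0.6\big)\le C/N .
\end{equation}

\subsection{Individual incentives}

Let $I^n=\one_{\{M^n=1\}}$, and let $q^n$ be the rate at which inspectee $n$ leaves her present level. Let $u^n$ and $\cR^n$ be as in Lemma \ref{dp}(ii). Let $u^{n,+}$ be the value that $u^n$ would take if she switched now.

The inspector's possible gain is at least $\E\int_0^T(1-\alpha)dt$, and $0\le\kappa^n\le2(1-\alpha)$. Hence
\begin{equation}\label{regret}
\E\int_0^T\kappa^ndt\le2\ep,\qquad \E\int_0^T\cR^ndt\le\ep .
\end{equation}
After every history, whether or not the profile can reach it,
\[
0\le u^n\le\tfrac15\ \text{ at level }2,\qquad -2\le u^n\le-\tfrac34\ \text{ at level }1 .
\]
The lower bounds are secured by never switching. The first upper bound follows from $\kappa^n\le2$ and $J\le0$. From level $1$, the terminal payoff is at most $-1$ plus the number of her further switches. Since $q-q^2\le1/4$, this gives $u^n\le2T-1+T/4<-3/4$.

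It follows that $u^{n,+}-u^n$ lies in $[3/4,11/5]$ at level $1$, and is at most $-3/4$ at level $2$. Therefore
\begin{equation}\label{Rform}
\cR^n=\Big(q^n-\frac{u^{n,+}-u^n}2\Big)^2\ \text{ at level }1,\qquad \cR^n\ge\frac34q^n\ \text{ at level }2 .
\end{equation}
In particular, the expected number of her switches from $2$ to $1$ is at most $2\ep$.

By Lemma \ref{dp}(ii) and $J\le0$, we have $u^n_\tau\le\E[\int_\tau^T(\kappa^n+\cR^n)dt\mid\cF_\tau]$ at every stopping time $\tau$. Apply this at her first switch from $1$ to $2$. Each later such switch follows a switch from $2$ to $1$, and leads to a value of at most $1/5$. Summing over these switches gives $\E\int_0^TI^nq^nu^{n,+}dt\le4\ep$. At level $1$, \eqref{Rform} implies $1\le3q^n+3\sqrt{\cR^n}$. Hence
\begin{equation}\label{uplus}
\E\int_0^TI^nu^{n,+}dt\le C\sqrt\ep .
\end{equation}

\subsection{The aggregate dynamics}

Put
\[
z_t=\chi(X^N_1(t)),\qquad \pi_t=\E\big[\psi(s(z_T))\mid\cF_t\big],\qquad w_t=\frac{1+4\pi_t}{z_t}\in[1,2],
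\]
and
\[
\delta^n=|q^n-I^nw/2|,\qquad \delta=\frac1N\sum_n\delta^n,\qquad
\eta=\sqrt\ep+\frac1N+\frac1N\,\E\sum_t|\Delta\pi_t| .
\]
The last term of $\eta$ measures the average influence of one inspectee on the outcome. Since $\psi$ is Lipschitz, the hypothesis of the theorem gives
\begin{equation}\label{near}
\|\pi_T-s_*\|_{L^2}\le C\sqrt{c_0}.
\end{equation}

The drift of $z$ is $-\chi'(X_1^N)X_1^Nw/2+O(\delta+1/N)$. For $X^N_1\ge1/2$ the main term equals $-zw/4$. Thus
\begin{equation}\label{z}
dz=-\big(\tfrac14+\pi+e\big)dt-d\cM,\qquad |e|\le C\big(\delta+1/N+\one_{\{X_1^N<1/2\}}\big),
\end{equation}
where $\cM$ is a martingale started at $0$, with jumps $O(1/N)$.

\begin{lemma}\label{agg}
$\E\int_0^T(\delta+|e|)\,dt\le C\eta$.
\end{lemma}

\begin{proof}
By \eqref{z} and It\^o's formula, $dw$ is the sum of $(w^2/4+we/z)dt$, a martingale increment, and jumps of size $O(|\Delta\pi|/N+N^{-2})$ at the switching times. The expected total size of these jumps is $O(\eta)$.

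Put $\zeta^n=u^n+I^nw$, so that $\zeta^n_T=0$. The drift of $I^n$ is $(1-2I^n)q^n$. By Lemma \ref{dp}(ii) and the product rule, $\zeta^n$ is a martingale plus three terms:
\begin{itemize}
\item the time integral of $-\kappa^n-\cR^n+(q^n-I^nw/2)^2+(1-I^n)q^nw+I^nwe/z$;
\item the jumps just described, multiplied by $I^n_{t-}$;
\item the sum of $\Delta I^n\Delta w$.
\end{itemize}
The integrand is $O(\kappa^n+\cR^n+\delta^n+|e|)$. Each switch belongs to one inspectee, and $|\Delta w|\le C(|\Delta\pi|+1/N)$. So the average over $n$ of $\E\sum_t|\Delta I^n_t\Delta w_t|$ is $O(\eta)$. Conditioning on $\cF_t$ and using \eqref{stay}, \eqref{regret} and \eqref{z}, we obtain
\[
\frac1N\sum_n\E|\zeta^n_t|\le C\eta+C\,\E\int_t^T\delta\,dt' .
\]

By \eqref{Rform}, $\delta^n\le2\cR^n$ at level $2$. At level $1$ we have $u^{n,+}-u^n-w=u^{n,+}-\zeta^n$, so
\[
\delta^n\le\sqrt{\cR^n}+\tfrac12u^{n,+}+\tfrac12|\zeta^n| .
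\]
By \eqref{regret} and \eqref{uplus}, the function $k(t)=\E\int_t^T\delta\,dt'$ satisfies $k(t)\le C\eta+C\int_t^Tk(t')dt'$. Gronwall's lemma gives $k(0)\le C\eta$. The bound on $e$ follows from \eqref{z} and \eqref{stay}.
\end{proof}

\subsection{The noise cannot be absorbed}

\emph{Step 1: a weighted identity.} Put
\[
Y_t=0.9-z_t-t\big(\tfrac14+\pi_t\big),\qquad \mathcal S=\E\sum_tt\,(\Delta\pi_t)^2 .
\]
Then $Y_0\le0$ and $|Y_0|\ge c|x_0^N-x_0|$. Also $Y_T=T(s(z_T)-\pi_T)$, so $\pi_TY_T\ge0$ by \eqref{key}. By \eqref{z},
\begin{equation}\label{Y}
dY=e\,dt+d\cM-t\,d\pi .
\end{equation}
Hence
\[
\pi_tY_t-\int_0^t\pi e\,dt'-\sum_{t'\le t}\Delta\pi_{t'}\Delta\cM_{t'}+\sum_{t'\le t}t'(\Delta\pi_{t'})^2
\]
is a martingale. By Lemma \ref{agg} and the definition of $\eta$, the integral and the first sum have expected total variation $O(\eta)$. Taking expectations gives
\[
\E[\pi_TY_T]+\mathcal S+\pi_0|Y_0|\le C\eta .
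\]
For small $c_0$, \eqref{near} gives $\pi_0\ge s_*/2$. Conditioning the same martingale on $\cF_t$, we conclude that
\begin{equation}\label{W}
\sup_t\E|\pi_tY_t|+\mathcal S+|Y_0|\le C\eta .
\end{equation}

\emph{Step 2: the influence term.} The total switching rate is at most $2N$. So the expected number of switches before time $1/N$ is at most $2$. The expected sum of $1/t$ over the later switching times is at most $2N\log N$. By the Cauchy--Schwarz inequality and \eqref{W},
\[
\eta\le\sqrt\ep+\frac CN+C\Big(\frac{\eta\log N}N\Big)^{1/2}.
\]
Therefore
\begin{equation}\label{eta}
\eta\le C\Big(\sqrt\ep+\frac{\log N}N\Big).
\end{equation}

\emph{Step 3: an upper bound for the noise.} Let $\omega$ be a point of $\{0,s_*\}$ nearest to $\pi_T$, and put $\omega_t=\E[\omega\mid\cF_t]$. By \eqref{key} and \eqref{W},
\[
\E|\pi_T-\omega|^2\le\E|\pi_T-\omega|\le C\eta^{1/(1+\theta)} .
\]
Since $\omega$ takes only two values,
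\[
\E|\omega-\omega_t|=\frac2{s_*}\E|\omega-\omega_t|^2\le\frac2{s_*}\E|\omega-\pi_t|^2 .
\]
It follows that
\[
\E|\pi_T-\pi_t|\le2\E|\pi_T-\omega|+\E|\omega-\omega_t|\le C\eta^{1/(1+\theta)}+C\,\E|\pi_T-\pi_t|^2 .
\]
Moreover, $\int_0^T\E|\pi_T-\pi_t|^2dt=\mathcal S$.

Let $a=N^{-1/(2+\theta)}$ and $\tau=Ta^\theta$. By \eqref{Y},
\[
\cM_\tau=Y_\tau-Y_0-\int_0^\tau e\,dt+\int_0^\tau(\pi_\tau-\pi_t)\,dt .
\]
For $t\le\tau$ we have $\E|\pi_\tau-\pi_t|\le\E|\pi_T-\pi_t|$. Multiplying by $\pi_\tau$ and using \eqref{W} and Lemma \ref{agg}, we get
\begin{equation}\label{noiseup}
\E\big[\pi_\tau|\cM_\tau|\big]\le C\big(\eta+a^\theta\eta^{1/(1+\theta)}\big).
\end{equation}

\emph{Step 4: a lower bound for the noise.} Suppose that $\eta\le c_1a^{1+\theta}$, where $c_1$ is small, and let $N$ be large. When $X_1^N\ge0.6$, a switch from $1$ to $2$ changes $z$ by at least $1/(2N)$. The total rate of such switches is then at least $N(0.3-\delta)$. By \eqref{stay} and Lemma \ref{agg},
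\[
\E\cM_\tau^2\ge\frac1{4N}\big(0.3\,\tau(1-C/N)-C\eta\big)\ge\frac\tau{20N}.
\]
Since $N\tau\ge1$, the Burkholder--Davis--Gundy inequality and the Poisson bound give $\E\cM_\tau^4\le C(\tau/N)^2$. Now $\tau/N=Ta^{2+2\theta}$, so H\"older's inequality yields
\[
\E|\cM_\tau|\ge(\E\cM_\tau^2)^{3/2}(\E\cM_\tau^4)^{-1/2}\ge ca^{1+\theta}.
\]
For small $c_0$, \eqref{near} then gives
\[
\E\big[\pi_\tau|\cM_\tau|\big]=\E\big[\pi_T|\cM_\tau|\big]\ge s_*\E|\cM_\tau|-C\sqrt{c_0}\,\|\cM_\tau\|_{L^2}\ge c_2a^{1+\theta},
\]
with $c_2>0$ independent of $c_1$. But \eqref{noiseup} bounds the left side by $C(c_1+c_1^{1/(1+\theta)})a^{1+\theta}$. This is a contradiction for small $c_1$.

Thus $\eta>c_1a^{1+\theta}$. Together with \eqref{W} and \eqref{eta}, this gives
\[
a^{1+\theta}+|x_0^N-x_0|\le C\Big(\sqrt\ep+\frac{\log N}N\Big).
\]
Since $a^{1+\theta}\ge N^{-2/3}$, the logarithmic term can be absorbed for large $N$. Squaring proves the theorem. \qed

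\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ahuja, S., Ren, W. and Yang, T.-W. (2017). Asymptotic analysis of mean field games with small common noise. arXiv:1707.09090.
\item Avenhaus, R. and Kilgour, D. M. (2004). Efficient distributions of arms-control inspection effort. \emph{Naval Res. Logist.} 51.
\item Avenhaus, R., von Stengel, B. and Zamir, S. (2002). Inspection games. In \emph{Handbook of Game Theory}, vol. 3. Elsevier.
\item Basna, R., Hilbert, A. and Kolokoltsov, V. N. (2014). An epsilon-Nash equilibrium for non-linear Markov games of mean-field-type on finite spaces. arXiv:1403.0426.
\item Bayraktar, E. and Cohen, A. (2018). Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.} 56.
\item Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.
\item Briani, A. and Cardaliaguet, P. (2018). Stable solutions in potential mean field game systems. \emph{NoDEA} 25.
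\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1.
\item Cardaliaguet, P., Delarue, F., Lasry, J.-M. and Lions, P.-L. (2019). \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press.
\item Cecchin, A., Dai Pra, P., Fischer, M. and Pelino, G. (2019). On the convergence problem in mean field games: a two state model without uniqueness. \emph{SIAM J. Control Optim.} 57.
\item Cecchin, A. and Fischer, M. (2020). Probabilistic approach to finite state mean field games. \emph{Appl. Math. Optim.} 81.
\item Cecchin, A. and Pelino, G. (2019). Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.} 129.
\item Dresher, M. (1962). \emph{A Sampling Inspection Problem in Arms Control Agreements: A Game-Theoretic Analysis}. RAND Corporation.
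\item Huang, M., Malham\'e, R. P. and Caines, P. E. (2006). Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6.
\item Kalman, R. E. (1960). Contributions to the theory of optimal control. \emph{Bol. Soc. Mat. Mexicana} 5.
\item Kolokoltsov, V. and Yang, W. (2015). Inspection games in a mean field setting. arXiv:1507.08339.
\item Lacker, D. (2020). On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30.
\item Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.} 2.
\item Lenglart, E., L\'epingle, D. and Pratelli, M. (1980). Pr\'esentation unifi\'ee de certaines in\'egalit\'es de la th\'eorie des martingales. \emph{S\'eminaire de Probabilit\'es} XIV.
\item Ma, J. and Yong, J. (2002). Approximate solvability of forward-backward stochastic differential equations. \emph{Appl. Math. Optim.} 45.
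\item Nutz, M., San Martin, J. and Tan, X. (2020). Convergence to the mean field game limit: a case study. \emph{Ann. Appl. Probab.} 30.
\item Simon, B. (1998). Spectral averaging and the Krein spectral shift. \emph{Proc. Amer. Math. Soc.} 126.
\end{list}
}

\end{document}
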